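\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,natbib,algorithm,algorithmic,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\Sop}{\mathcal{S}^\pi}
\newcommand{\iso}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{A Convergent Quantile Temporal-Difference Algorithm\\ with Linear Function Approximation}
\author{Claude}
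\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantile temporal-difference learning (QTD) with function approximation, which its applications rely on but its convergence theory does not cover. We introduce a variant that integrates the QTD update over the Voronoi cell of each quantile estimate. Our main result is that this algorithm converges with probability 1 on-policy, for arbitrary linear features, any number of quantiles and any discount factor $\gamma<1$, without assuming that rewards have densities. The Wasserstein-2 error of its limit is at most $3/(1-\gamma)$ times that of the best non-crossing prediction the features can express. When return quantiles are linear in features of unrestricted dimension, it attains the minimax rate in the sample size. The proofs rest on a summation-by-parts identity, which shows that the update is an unbiased sample of a Hilbert-space contraction. The update is not the gradient of a loss, and this is necessary: every translation-invariant particle loss that responds to more than the mean of its target fails on some on-policy problem with one weight and at most three states.
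\end{abstract}

\textbf{Keywords:} Distributional reinforcement learning, temporal-difference learning, linear function approximation, quantile regression, Wasserstein distance.

\section{Introduction}

Distributional reinforcement learning algorithms predict the law of an agent's return \citep{bellemare2017distributional,bdr}. Many of them describe this law by a list of quantiles, output by a function approximator and trained with quantile temporal-difference learning \citep[QTD;][]{dabney2018distributional,dabney2018implicit}. \citet{rowland2024} proved that QTD converges when every quantile at every state has its own parameter, and named function approximation as a direction for further work. Sharp rates have since been obtained \citep{cheng2026finite,cheng2026minimax}, again in the tabular case.

For expected returns, the step from tables to features was taken by \citet{tvr1997}: on-policy linear TD converges for all features, to a limit whose error is within a constant factor of the best possible. There are counterparts for categorical models, in which \emph{probabilities} are linear in the features \citep{bellemare2019linear,peng2025}. We know of none for models in which \emph{quantiles} are linear in the features. The obstacle is a mismatch of geometries. The tabular analysis of QTD uses the maximum norm, which projection onto features can expand. That projection is compatible with the Wasserstein-2 distance, but Wasserstein gradients computed from sampled targets are biased \citep{bellemare2017cramer}. Avoiding this bias was the original reason for using quantile regression.

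In this paper we overcome the obstacle with an update direction that is not a gradient. It is linear in the target distribution, so that one transition gives an unbiased estimate of it, and it satisfies the same Wasserstein-2 contraction inequality as exact mixing of distributions. We call the resulting algorithm \emph{Voronoi QTD} (VQTD). With one quantile it is classical TD, and with $m$ quantiles its target costs $O(m)$ operations. We prove a Tsitsiklis--Van Roy theorem for VQTD, on general state spaces and for rewards with bounded second moments.

Section~\ref{sec:background} sets out the problem, and Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:dp} proves the central inequality and deduces convergence of the associated dynamic programming procedure. The main result, Theorem~\ref{thm:main}, follows in Section~\ref{sec:td}, along with an off-policy extension. Section~\ref{sec:error} bounds the error of the predictions, in the limit and after $T$ transitions, and shows that the rate in $T$ is optimal. Section~\ref{sec:loss} explains why changing the loss function of QTD would not have sufficed.

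\section{Background}\label{sec:background}

We begin by fixing the setting and notation.

\subsection{Markov Decision Processes and Return Distributions}

Fix a Markov decision process with a standard Borel state space $\X$, a discount factor $\gamma\in[0,1)$, and a policy $\pi$. Let $P^\pi(\cdot|x)$ be the joint law of the reward $R$ and next state $X'$ from $x$, with expectation $\E_x$. We assume throughout that $\sup_x\E_x[R^2]<\infty$. Except in Section~\ref{sec:off}, $\mu$ denotes a stationary distribution of the state process.

The learner sees transitions $(X_t,R_t,X'_t)_{t\ge0}$. Under \emph{independent sampling} these are i.i.d., with $X_t\sim\mu$. Under \emph{trajectory sampling}, $X_0\sim\mu$ and $X_{t+1}=X'_t$.

Write $\eta^\pi(x)$ for the law of the return $\sum_{t\geq 0}\gamma^tR_t$ along a trajectory from $x$. It satisfies $\eta^\pi=\T\eta^\pi$, where $(\T\eta)(x)$ is the law of $R+\gamma G$, with $(R,X')\sim P^\pi(\cdot|x)$ and $G\mid R,X'\sim\eta(X')$. If $F_\nu$ is the CDF of $\nu$ and $F^{-1}_\nu$ its quantile function, we set
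\[
w_2^2(\nu,\nu')=\int_0^1\big(F^{-1}_\nu(\tau)-F^{-1}_{\nu'}(\tau)\big)^2\,\mathrm d\tau,
\qquad
w_{2,\mu}^2(\eta,\eta')=\int w_2^2(\eta(x),\eta'(x))\,\mu(\mathrm dx).
\]
Recall that $w_2^2(\nu,\nu')$ is the least value of $\E(Z-Z')^2$ over couplings of $\nu$ and $\nu'$, and that $\int|F_\nu-F_{\nu'}|\le w_2(\nu,\nu')$. Using a common transition and then an optimal coupling at $X'$ gives the standard inequality
\begin{equation}\label{eq:bellman}
w_2^2\big((\T\eta)(x),(\T\eta')(x)\big)\le\gamma^2\,\E_x\big[w_2^2(\eta(X'),\eta'(X'))\big].
\end{equation}
By stationarity, $\T$ is therefore a $\gamma$-contraction in $w_{2,\mu}$.

\subsection{Quantile Representations and Linear Function Approximation}

Equip $\R^m$ with the inner product $\ip{p}{q}=\frac1m\sum_ip_iq_i$ and its norm $\|\cdot\|$. Let $\one=(1,\dots,1)$ and $K=\{p\in\R^m:p_1\le\dots\le p_m\}$. A vector $p\in K$ represents the distribution $[p]=\frac1m\sum_i\delta_{p_i}$, and $w_2([p],[q])=\|p-q\|$ for $p,q\in K$.

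Let $\iso$ be the metric projection onto $K$. This is isotonic regression, computable in $O(m)$ operations by pooling adjacent violators \citep{barlow1972}. It is non-expansive, and it preserves the average of the coordinates because $K+\R\one=K$.

Weights $\omega$ lie in a separable Hilbert space $\W$ with norm $|\cdot|$. The \emph{features} are linear maps $\Phi_x:\W\to\R^m$, measurable in $x$ and uniformly bounded; we scale them so that $\|\Phi_x\omega\|\le|\omega|$. The adjoint is $\Phi^*_x$, and $\Phi\omega$ denotes the function $x\mapsto\Phi_x\omega$. The prediction at $x$ is
\[
\eta_\omega(x)=[\iso\Phi_x\omega].
\]
We call $\omega$ \emph{non-crossing} if $\Phi_x\omega\in K$ for $\mu$-almost every $x$.

One example is the \emph{multi-head} model. Given state features with $|\psi(x)|\le1$, it takes $\omega=(\omega_1,\dots,\omega_m)$, $|\omega|^2=\frac1m\sum_i|\omega_i|^2$ and $(\Phi_x\omega)_i=\ip{\psi(x)}{\omega_i}$, so that $\Phi_x^*y=(y_i\psi(x))_{i=1}^m$. Models that share weights between quantiles are also allowed.

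\subsection{Quantile Temporal-Difference Learning}

Let $\tau_i=\frac{2i-1}{2m}$. On a transition $(x,r,x')$, with $\theta=\Phi_x\omega$ and $\theta'=\Phi_{x'}\omega$, linear QTD performs
\begin{equation}\label{eq:qtd}
\omega\leftarrow\omega+\alpha\,\Phi_x^*\Big(\tau_i-\frac1m\sum_{j=1}^m\ind\{r+\gamma\theta'_j<\theta_i\}\Big)_{i=1}^m .
\end{equation}
When the Bellman target $\nu$ has no atoms, the expected direction for coordinate $i$ is $\tau_i-F_\nu(\theta_i)$.

\section{Voronoi Quantile Temporal-Difference Learning}\label{sec:alg}

We first look at what goes wrong with Equation~\eqref{eq:qtd}, and then use the diagnosis to design the algorithm.

\subsection{A Motivating Example}

\begin{example}\label{ex:cycle}
Take the deterministic cycle $1\to2\to3\to1$ with zero rewards and $\gamma>3/4$. Use one weight, with $\Phi_x\omega=\phi(x)\omega\one$ and $\phi=(\frac12,\frac34,1)$. The weight $\omega=0$ is exact. For $\omega>0$, the target lies above the prediction at the first two states and below it at the third. The expected QTD increment is thus $\frac\alpha6(\frac12+\frac34-1)=\frac\alpha{24}$, for every $\omega>0$ and every $m$. The expected dynamics diverge, because two small errors outvote a large one.
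\end{example}

The local quantile back-up diagrams of \citet{rowland2024} suggest a remedy. The reasoning in this paragraph is heuristic, and no proof uses it. With smooth rewards, the Jacobian of tabular QTD at its fixed point has the form $-D(I-\gamma B)$ \citep{cheng2026finite}. The stochastic matrix $B$ on $\X\times\{1,\dots,m\}$ is a smooth version of the back-up diagram, and the diagonal matrix $D$ holds the target densities at the quantiles. For large $m$, $B$ describes a transition conditioned on the value of the return, and so nearly preserves the product of $\mu$ with the uniform distribution on indices. Locally, then, QTD is TD on the back-up diagram, but the factor $D$ weights its updates as if they were off-policy. To cancel $D$, each update should be multiplied by the spacing between neighbouring quantiles.

\subsection{The Voronoi Direction}

We build the spacing into the update by integration.

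\begin{definition}
For $p\in K$, let $b_0=-\infty$, $b_m=\infty$, and $b_i=(p_i+p_{i+1})/2$ for $0<i<m$. For a distribution $\nu$ with finite variance, the \emph{Voronoi direction} $v(p,\nu)\in\R^m$ is given by
\begin{equation}\label{eq:v}
v_i(p,\nu)=m\int_{b_{i-1}}^{b_i}\big(F_{[p]}(z)-F_\nu(z)\big)\,\mathrm dz
=m\,\E_{Z\sim\nu}[\clip_i(Z)]-\sum_{j=1}^m\clip_i(p_j),
\end{equation}
where $\clip_i(z)$ is the point of $[b_{i-1},b_i]$ nearest to $z$.
\end{definition}

If the gaps on either side of $p_i$ are equal and positive, then $F_{[p]}$ has average $\tau_i$ on the $i$th cell, and $v_i$ is $m$ times the integral of the QTD direction $\tau_i-F_\nu$ over the cell. Equation~\eqref{eq:v} gives at once
\begin{gather}
v(p,\nu)=\E_{Z\sim\nu}[v(p,\delta_Z)],\qquad v(p,[p])=0,\qquad
\ip{\one}{v(p,\nu)}=\E_{Z\sim\nu}[Z]-\ip{\one}{p},\label{eq:basic}\\
\|v(p,\nu)\|^2\le m\Big(\int|F_{[p]}-F_\nu|\Big)^2\le m\,w_2^2([p],\nu).\label{eq:size}
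\end{gather}

\subsection{The Algorithm}

Fix a relaxation parameter $\beta$ with
\begin{equation}\label{eq:beta}
0<\beta\le\frac{1-\gamma}{8m^2}.
\end{equation}
Given outputs $\theta,\theta'\in\R^m$ at the two ends of a transition with reward $r$, define the target
\[
Y(\theta;r,\theta')=\iso\theta+\beta\,v\big(\iso\theta,[r\one+\gamma\iso\theta']\big).
\]
VQTD takes a least-squares step towards this target:
\begin{equation}\label{eq:vqtd}
\omega_{t+1}=\omega_t+\alpha_tg_t(\omega_t),\qquad
g_t(\omega)=\Phi_{X_t}^*\big(Y(\Phi_{X_t}\omega;R_t,\Phi_{X'_t}\omega)-\Phi_{X_t}\omega\big).
\end{equation}

\begin{algorithm}[ht]
\caption{VQTD update}
\begin{algorithmic}[1]
\REQUIRE Weights $\omega$, transition $(x,r,x')$, step size $\alpha$, relaxation $\beta$.
\STATE Set $\theta=\Phi_x\omega$, $p=\iso\theta$ and $z=r\one+\gamma\iso\Phi_{x'}\omega$.
\STATE Using the cells of $p$, set $v_i=\sum_{j=1}^m(\clip_i(z_j)-\clip_i(p_j))$ for $i=1,\dots,m$.
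\STATE \textbf{return} $\omega+\alpha\,\Phi_x^*(\beta v+p-\theta)$.
\end{algorithmic}
\end{algorithm}

Both $p$ and $z$ are sorted, so all of $v$ can be computed in one merging pass. The weights are unconstrained. The term $p-\theta$ corrects crossing quantiles, and vanishes when there are none. For $m=1$, the algorithm is linear TD with step size $\alpha\beta$.

\section{Convergence of Voronoi Quantile Dynamic Programming}\label{sec:dp}

Let $L^2(\mu)$ be the Hilbert space of functions $\theta:\X\to\R^m$ with $\|\theta\|_\mu^2=\int\|\theta(x)\|^2\mu(\mathrm dx)<\infty$. Averaging the target over a transition defines an operator $\Sop$. By the first identity in Equation~\eqref{eq:basic},
\[
(\Sop\theta)(x):=\E_x\big[Y(\theta(x);R,\theta(X'))\big]
=\iso\theta(x)+\beta\,v\big(\iso\theta(x),(\T[\iso\theta])(x)\big),
\]
where $\iso$ and $[\cdot]$ act statewise. The exact Bellman target appears on the right, so sampling introduces no bias.

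Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the closure of $\{\Phi\omega:\omega\in\W\}$. The dynamic programming counterpart of VQTD is the iteration $\theta_{k+1}=\Pi\Sop\theta_k$.

\subsection{A Wasserstein Inequality for the Voronoi Direction}

Suppose that two distributions are each mixed with a small amount of a target. Since $w_2^2$ is jointly convex, their squared distance changes at a rate no greater than the squared distance between the targets minus that between the distributions. Mixing does not keep $m$ equally weighted atoms. The next result says that the Voronoi direction obeys the same inequality using only $m$ atoms, with no discretisation error.

\begin{theorem}\label{thm:key}
For all $p,q\in K$ and all $\nu,\nu'$ with finite variance,
\begin{align}
2\ip{p-q}{v(p,\nu)-v(q,\nu')}&\le w_2^2(\nu,\nu')-\|p-q\|^2,\label{eq:key}\\
\|v(p,\nu)-v(q,\nu')\|&\le m\|p-q\|+\sqrt m\,w_2(\nu,\nu').\label{eq:lip}
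\end{align}
\end{theorem}

\begin{proof}
It suffices to treat $\nu=\delta_z$ and $\nu'=\delta_{z'}$. The general case follows by averaging over an optimal coupling, using Equation~\eqref{eq:basic}.

Since $p$ is sorted, $\clip_i(p_j)$ is $b_{i-1}$ for $j<i$ and $b_i$ for $j>i$. Omitting terms whose coefficient is zero, we obtain
\[
v_i(p,\delta_z)=m(\clip_i(z)-p_i)+\tfrac{i-1}2(p_i-p_{i-1})-\tfrac{m-i}2(p_{i+1}-p_i).
\]
The closed convex sets $E_l=\{(p,z)\in K\times\R:b_{l-1}\le z\le b_l\}$, $l=1,\dots,m$, cover $K\times\R$. On $E_l$, the quantity $\clip_i(z)-p_i$ equals $\frac12(p_{i+1}-p_i)$ for $i<l$, $z-p_l$ for $i=l$, and $-\frac12(p_i-p_{i-1})$ for $i>l$. Put $c_i=i-m\ind\{i\ge l\}$, so that $c_0=c_m=0$. Then $v(p,\delta_z)=\Lambda_l(p,z)$ on $E_l$, where $\Lambda_l:\R^m\times\R\to\R^m$ is the linear map
\[
\Lambda_l(h,k)_i=\tfrac12c_i(h_{i+1}-h_i)+\tfrac12c_{i-1}(h_i-h_{i-1})+m(k-h_l)\ind\{i=l\}.
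\]
Summing by parts, and using $c_i-c_{i-1}=1-m\ind\{i=l\}$, we find for every $(h,k)$ that
\begin{align}
2\ip{h}{\Lambda_l(h,k)}
&=\frac1m\sum_{i=1}^{m-1}c_i(h_{i+1}^2-h_i^2)+2h_l(k-h_l)\nonumber\\
&=-\|h\|^2+h_l^2+2h_l(k-h_l)\nonumber\\
&=k^2-\|h\|^2-(k-h_l)^2.\label{eq:identity}
\end{align}
In the matrix of $\Lambda_l(\cdot,0)$, the absolute entries of row $i$, and also those of column $i$, sum to $\frac12(|c_{i-1}|+|c_i|+1+m\ind\{i=l\})$. This is $i$ for $i<l$, $m$ for $i=l$, and $m-i+1$ for $i>l$. The operator norm is therefore at most $m$, and
\begin{equation}\label{eq:matrix}
\|\Lambda_l(h,k)\|\le m\|h\|+\sqrt m\,|k|.
\end{equation}
Finally, the segment from $(q,z')$ to $(p,z)$ lies in $K\times\R$, and splits into finitely many pieces, each contained in some $E_l$. Hence $v(p,\delta_z)-v(q,\delta_{z'})$ is a convex combination of the vectors $\Lambda_l(p-q,z-z')$. Equations~\eqref{eq:identity} and~\eqref{eq:matrix} give the two claims.
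\end{proof}

Taking $\nu'=[q]$ yields a form that we will use to bound errors:
\begin{equation}\label{eq:onepoint}
2\ip{p-q}{v(p,\nu)}\le w_2^2(\nu,[q])-w_2^2([p],[q]).
\end{equation}

\subsection{Convergence Analysis}

\begin{proposition}\label{prop:contract}
Let $a_0=1-\beta+2\beta^2m^2$ and $a_1=\beta+2\beta^2m^2$. For all $r\in\R$ and $\theta,\theta',\vartheta,\vartheta'\in\R^m$,
\begin{equation}\label{eq:sample}
\|Y(\theta;r,\theta')-Y(\vartheta;r,\vartheta')\|^2\le a_0\|\theta-\vartheta\|^2+a_1\gamma^2\|\theta'-\vartheta'\|^2,
\end{equation}
and $a_0+a_1\gamma^2\le1-\frac34\beta(1-\gamma)$. Consequently $\Pi\Sop$ is a contraction on $L^2(\mu)$, and its iterates converge geometrically to a unique fixed point $\hat\theta$.
\end{proposition}

\begin{proof}
Let $h=\|\iso\theta-\iso\vartheta\|$ and $k=\gamma\|\iso\theta'-\iso\vartheta'\|$. The latter is the $w_2$ distance between the two sampled Bellman targets. By Theorem~\ref{thm:key}, the left side of Equation~\eqref{eq:sample} is at most
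\[
h^2+\beta(k^2-h^2)+2\beta^2m^2(h^2+k^2)=a_0h^2+a_1k^2.
\]
Equation~\eqref{eq:sample} follows because $\iso$ is non-expansive. By Equation~\eqref{eq:beta},
\[
1-a_0-a_1\gamma^2\ge\beta(1-\gamma)\big(1+\gamma-\tfrac14(1+\gamma^2)\big)\ge\tfrac34\beta(1-\gamma).
\]
Jensen's inequality and stationarity now give $\|\Sop\theta-\Sop\vartheta\|_\mu^2\le(a_0+a_1\gamma^2)\|\theta-\vartheta\|_\mu^2$ for $\theta,\vartheta\in L^2(\mu)$. The function $\Sop0$ is bounded by Equation~\eqref{eq:size}, so $\Sop$ maps $L^2(\mu)$ into itself. As $\Pi$ is non-expansive, Banach's theorem applies.
\end{proof}

We write $\hat\eta=[\iso\hat\theta]$ for the return distributions predicted at the fixed point.

\section{Convergence of Voronoi Quantile Temporal-Difference Learning}\label{sec:td}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\W$ be finite-dimensional, let $\beta$ satisfy Equation~\eqref{eq:beta}, and let the step sizes be positive and non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Suppose that the transitions are obtained by
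\begin{enumerate}
\item[(i)] independent sampling; or
\item[(ii)] trajectory sampling from a finite irreducible chain; or
\item[(iii)] trajectory sampling from any stationary ergodic chain, and $\alpha_t=O(1/t)$.
\end{enumerate}
Then for any features and any $\omega_0$, the VQTD iterates converge with probability 1 to a weight $\hat\omega$ with $\Phi\hat\omega=\hat\theta$. Moreover,
\begin{equation}\label{eq:main}
w_{2,\mu}(\eta_{\hat\omega},\eta^\pi)\le\frac3{1-\gamma}\ \inf_{u\text{ non-crossing}}w_{2,\mu}(\eta_u,\eta^\pi).
\end{equation}
\end{theorem}

The theorem does not require the features to represent $\eta^\pi$, or the model to be closed under $\T$. Rewards may be discrete or unbounded, and the iterates may have crossing quantiles. The limiting prediction is unique even when the quantiles of the return are not, in contrast with tabular QTD.

\subsection{VQTD as a Stochastic Approximation}

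Equation~\eqref{eq:sample} holds for each transition separately. This allows a pathwise version of the usual averaging argument \citep{kushner2003}, which also shows that the iterates are bounded. Say that a sequence $(f_t)$ \emph{averages to} $\bar f$ if
\[
\lim_{s\to\infty}\ \sup\Big\{\Big|\sum_{t=s}^n\alpha_t(f_t-\bar f)\Big|:n\ge s,\ \sum_{t=s}^n\alpha_t\le1\Big\}=0.
\]
The following two lemmas are proved in Appendices~\ref{app:sa} and~\ref{app:avg}.

\begin{lemma}\label{lem:sa}
Let $\omega_{t+1}=\omega_t+\alpha_tg_t(\omega_t)$ in a Euclidean space, where $0<\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $g_t$ is $L_t$-Lipschitz. Fix $\hat\omega$ and put $\xi_t=g_t(\hat\omega)$. Suppose there are symmetric matrices $M_t$ with
\[
2\ip{y}{g_t(\hat\omega+y)-\xi_t}\le-\ip{y}{M_ty}\quad\text{for all }y.
\]
If $\xi_t$ averages to $0$, $M_t$ averages to a positive definite matrix, and $L_t+|\xi_t|$ averages to a finite number, then $\omega_t\to\hat\omega$.
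\end{lemma}

\begin{lemma}\label{lem:avg}
(a) If $\alpha_t$ is non-increasing and $O(1/t)$, then any sequence with $\frac1n\sum_{t<n}f_t\to\bar f$ averages to $\bar f$.

(b) In each case of Theorem~\ref{thm:main}, if $\sup_x\E_x|f(x,R,X')|^2<\infty$, then $f(X_t,R_t,X'_t)$ averages to its stationary mean with probability 1.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma=\int\Phi_x^*\Phi_x\,\mu(\mathrm dx)$. For $\mu$-almost every $x$, the map $\Phi_x$ vanishes on $\ker\Sigma$. Almost surely, then, the component of $\omega_t$ in $\ker\Sigma$ never changes and never affects an update. We may therefore assume that $\Sigma$ is positive definite, and define $\hat\omega$ by $\Phi\hat\omega=\hat\theta$.

We apply Lemma~\ref{lem:sa} to the maps in Equation~\eqref{eq:vqtd}, which are $2$-Lipschitz by Proposition~\ref{prop:contract}. Let $\Delta Y$ be the difference between the targets computed from $\hat\omega+y$ and from $\hat\omega$. By Equation~\eqref{eq:sample},
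\[
2\ip{y}{g_t(\hat\omega+y)-\xi_t}=2\ip{\Phi_{X_t}y}{\Delta Y-\Phi_{X_t}y}
\le\|\Delta Y\|^2-\|\Phi_{X_t}y\|^2\le-\ip{y}{M_ty},
\]
where
\[
M_t=(1-a_0)\Phi_{X_t}^*\Phi_{X_t}-a_1\gamma^2\,\Phi_{X'_t}^*\Phi_{X'_t}.
\]
The stationary mean of $M_t$ is $(1-a_0-a_1\gamma^2)\Sigma$, which is positive definite. That of $\xi_t$ is $\int\Phi_x^*(\Sop\hat\theta-\hat\theta)(x)\,\mu(\mathrm dx)$, which is zero because $\hat\theta=\Pi\Sop\hat\theta$. The matrices $M_t$ are bounded, and Equation~\eqref{eq:size} bounds $|\xi_t|$ by a constant times $1+|R_t|$. Lemma~\ref{lem:avg}(b) thus supplies the three averaging conditions, and $\omega_t\to\hat\omega$. Equation~\eqref{eq:main} is a special case of Proposition~\ref{prop:error} below.
\end{proof}

\subsection{Extension to Off-Policy Learning}\label{sec:off}

The emphatic weighting of \citet{sutton2016} carries over to VQTD. Suppose that $(X_t,A_t,R_t)_{t\ge0}$ is a stationary ergodic trajectory of a behaviour policy $\pi_b$, with state marginal $\mu$ and with $\pi(\cdot|x)\ll\pi_b(\cdot|x)$ for all $x$. Define
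\[
\rho_t=\frac{\pi(A_t|X_t)}{\pi_b(A_t|X_t)},\qquad
\Gamma_0=1,\quad\Gamma_{t+1}=1+\gamma\rho_t\Gamma_t,\qquad
\tilde\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\mu(P^\pi)^k,
\]
where $P^\pi$ acts here as a kernel on states.

\begin{proposition}\label{prop:off}
Let $\W$ be finite-dimensional, let $0<\beta\le(1-\sqrt\gamma)/(8m^2)$, and take step sizes as in case (iii) of Theorem~\ref{thm:main}. Then the iterates $\omega_{t+1}=\omega_t+\alpha_t\Gamma_t\rho_t\,g_t(\omega_t)$ converge with probability 1. The limit satisfies Equation~\eqref{eq:main} with $\tilde\mu$ in place of $\mu$ and with constant $3/(1-\sqrt\gamma)$.
\end{proposition}

The proof is in Appendix~\ref{app:off}.

\section{Analysis of the VQTD Predictions}\label{sec:error}

We next ask how accurate the predictions are. In this section $\W$ may be infinite-dimensional. For a comparison weight $u$, write
\[
\varepsilon(u)=w_{2,\mu}(\eta_u,\eta^\pi),\qquad\chi(u)=\|\Phi u-\iso\Phi u\|_\mu
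\]
for its approximation error and its amount of crossing.

\subsection{The Limit Point}

\begin{proposition}\label{prop:error}
For every $u\in\W$,
\[
w_{2,\mu}(\hat\eta,\eta^\pi)\le\frac{3\,\varepsilon(u)}{1-\gamma}+\frac{2\,\chi(u)}{\sqrt{\beta(1-\gamma)}}.
\]
\end{proposition}

\begin{proof}
Write $e=w_{2,\mu}(\hat\eta,\eta^\pi)$, $\varepsilon=\varepsilon(u)$, $\chi=\chi(u)$, $p=\iso\hat\theta$, $q=\iso\Phi u$, and $\hat v(x)=v(p(x),(\T\hat\eta)(x))$. Since $\hat\theta=\Pi(p+\beta\hat v)$,
\[
\|p-q\|_\mu^2\le\|\hat\theta-q\|_\mu^2
=\|\Pi(p+\beta\hat v-q)\|_\mu^2+\|q-\Pi q\|_\mu^2
\le\|p+\beta\hat v-q\|_\mu^2+\chi^2.
\]
Expanding the last square gives
\[
0\le2\ip{p-q}{\hat v}_\mu+\beta\|\hat v\|_\mu^2+\chi^2/\beta.
\]
By Equation~\eqref{eq:bellman}, $w_{2,\mu}(\T\hat\eta,\eta^\pi)\le\gamma e$. Equations~\eqref{eq:onepoint}, \eqref{eq:size} and~\eqref{eq:beta}, with the triangle inequality, then yield
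\begin{align*}
2\ip{p-q}{\hat v}_\mu&\le(\gamma e+\varepsilon)^2-(e-\varepsilon)^2=(1+\gamma)\big(2\varepsilon e-(1-\gamma)e^2\big),\\
\beta\|\hat v\|_\mu^2&\le\beta m(1+\gamma)^2e^2\le\tfrac14(1+\gamma)(1-\gamma)e^2.
\end{align*}
Hence $\frac34(1-\gamma)e^2\le2\varepsilon e+\chi^2/\beta$, and solving this quadratic inequality proves the claim.
\end{proof}

\begin{example}
The order $(1-\gamma)^{-1}$ cannot be improved for this algorithm. Let $\gamma\ge3/4$ and $m=3$. Two states alternate, with reward $-1$ on leaving state $1$ and $+1$ on leaving state $2$. Take one weight, with $\Phi_1\omega=\omega(-1,1,1)$ and $\Phi_2\omega=\omega(-1,-1,1)$. For $\omega>0$, Equation~\eqref{eq:v} gives $\Phi_x^*v(\Phi_x\omega,\nu)=\E_{Z\sim\nu}|Z|-\omega$. When $\gamma\omega\ge1$, both Bellman targets have $\E|Z|=\gamma\omega+\frac13$, so $\hat\omega=1/(3(1-\gamma))$. The true returns are the constants $\pm1/(1+\gamma)$. Thus $\varepsilon(0)\le1$, whereas the error of $\hat\eta$ is at least its standard deviation, $\sqrt8/(9(1-\gamma))$.
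\end{example}

\begin{remark}
In the multi-head model, the predicted mean at $x$ is $\ip{\psi(x)}{\bar\omega}$, where $\bar\omega=\frac1m\sum_i\omega_i$. By Equation~\eqref{eq:basic}, and because $\iso$ preserves averages, $\bar\omega$ follows linear TD exactly, with step sizes $\alpha_t\beta$. So using finitely many quantiles adds no bias to the value estimates.
\end{remark}

\subsection{Finite-Sample Bounds}

We measure performance over $T$ transitions by
\[
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\E\big[w_2^2(\eta_{\omega_t}(X_t),\eta^\pi(X_t))\big].
\]
Under independent sampling, convexity shows that averaging the $T$ predicted quantile functions gives an estimate with expected $w_{2,\mu}^2$ error at most $\mathcal E_T$. Let $\sigma^2=\int\mathrm{Var}(\eta^\pi(x))\,\mu(\mathrm dx)$.

\begin{theorem}\label{thm:finite}
Run VQTD from $\omega_0=0$, with a constant step size $\alpha\in(0,\frac1{12}]$ and with $\beta$ as in Equation~\eqref{eq:beta}. Under independent or trajectory sampling, for every $T\geq 1$ and every non-crossing $u$,
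\[
\mathcal E_T\le\frac{720\,\varepsilon(u)^2}{(1-\gamma)^2}
+\frac{4|u|^2}{\alpha\beta(1-\gamma)T}
+\frac{48\,\alpha\beta m\sigma^2}{1-\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The bound involves no feature dimension, covariance eigenvalue, mixing time or return density.

To assess it, let $\mathcal M(B)$ be the class of problems with discount factor $\gamma$, rewards in $[0,1]$, and known state features $\psi:\X\to\ell^2$ with $|\psi(x)|\le1$, for which
\[
F^{-1}_{\eta^\pi(x)}(\tau)=\ip{\psi(x)}{f(\tau)}\quad\text{for some $f$ with }\int_0^1|f(\tau)|^2\,\mathrm d\tau\le B^2.
\]
This is the linear quantile regression model \citep{koenker2005}, applied to returns. A general learner predicts a distribution at time $t$ from $X_t$, the earlier transitions and independent randomness. We define its risk $\mathcal E_T$ in the same way.

\begin{theorem}\label{thm:minimax}
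Let $9\le B^2\le T$, and let $H$ be the least positive integer with $\gamma^H\le\frac14$. The following hold under either sampling scheme.
\begin{enumerate}
\item[(a)] On every problem in $\mathcal M(B)$, multi-head VQTD with $m=\lceil(T/B^2)^{1/3}\rceil$, $\alpha=\frac1{12}$, $\beta=\frac{1-\gamma}{8m^2}$ and $\omega_0=0$ satisfies
\[
\mathcal E_T\le\frac{1720}{(1-\gamma)^4}\Big(\frac{B^2}T\Big)^{1/3}.
\]
\item[(b)] For every learner there is a problem in $\mathcal M(B)$, with a finite irreducible chain, on which
\[
\mathcal E_T\ge\frac1{72H}\Big(\frac{B^2}T\Big)^{1/3}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. For each fixed $\gamma$, VQTD is therefore minimax optimal in $T$ and $B$, with no logarithmic loss. The two bounds do not match in their dependence on $\gamma$.

\section{Analysis of Loss-Based Particle Algorithms}\label{sec:loss}

For $m\ge2$, the matrices $\Lambda_l(\cdot,0)$ are not symmetric, so the Voronoi direction is not a gradient. We now show that this feature is needed.

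Let $K^*=\{y\in K:y_i\ne0\text{ for all }i\}$. A \emph{particle rule} is a map $g:K\to\R^m$ that is continuous at each point of $K^*$. It moves particles $p$ with sampled target $z$ in the direction $g(p-z\one)$. The associated TD algorithm performs
\[
\omega\leftarrow\omega+\frac\alpha m\sum_{j=1}^m\Phi_x^*\,g\big(\Phi_x\omega-(r+\gamma(\Phi_{x'}\omega)_j)\one\big)
\]
whenever both outputs are sorted, and may do anything otherwise. VQTD has $g(y)=\beta v(y,\delta_0)$.

The rule is \emph{loss-based} if there is a continuous function $\ell$ on $\operatorname{int}K$ that is differentiable on $K^*\cap\operatorname{int}K$, with $g=-\nabla\ell$ there. Examples are the quantile and quantile Huber losses \citep{dabney2018distributional}, asymmetric squared losses, and squared maximum mean discrepancies with smooth translation-invariant kernels \citep{nguyen2021}.

The rule is \emph{mean-only} if, for some constant $c$,
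\[
g(p-z\one)-g(p-z'\one)=c(z-z')\one\qquad\text{for all }p\in\operatorname{int}K,\ z,z'\notin\{p_1,\dots,p_m\}.
\]
Under such a rule, the target can translate the particles but has no effect on the gaps between them.

\begin{theorem}\label{thm:loss}
Let $g$ be loss-based and not mean-only. Then there is an on-policy problem with zero rewards, a deterministic cycle of two or three states, $\gamma<1$, and a single weight, in which every $\omega\ge0$ is non-crossing and the expected update $G(\omega)$ is positive on a neighbourhood of some $\omega^\circ>0$.

Thus solutions of $\dot\omega=G(\omega)$ started above $\omega^\circ$ never approach the exact weight $0$. If $g$ is positively homogeneous, they diverge from every positive initial weight.
\end{theorem}

\begin{proof}
Suppose that no such problem exists. We show that $g$ is mean-only.

Put $s(y)=\ip{\one}{g(y)}$. Let $n\in\{2,3\}$ and take $y^1,\dots,y^n\in K$, with $y^{n+1}=y^1$, such that $y^k_i\ne y^{k+1}_j$ for all $i,j,k$. On the $n$-cycle use the features $\Phi_k\omega=\omega(y^k+a\one)$, where $a\in\R$. Normalising them only rescales $\omega$. The expression for $G$ is continuous in $(\omega,\gamma)$ near $(1,1)$, and at that point equals $C+aS$, where $C$ does not depend on $a$ and
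\[
S=\frac1{nm}\sum_{k=1}^n\sum_{j=1}^ms(y^k-y^{k+1}_j\one).
\]
If $S\ne0$, choosing $a$ with $C+aS>0$ and then $\gamma$ close to $1$ gives a problem of the stated kind. So $S=0$ for every such cycle.

Let $s_0(t)=s(t\one)$ and $t,t'>0$. The cycles $(t\one,0)$ and $((t+t')\one,t'\one,0)$ give $s_0(-t)=-s_0(t)$ and $s_0(t+t')=s_0(t)+s_0(t')$. By continuity there is a constant $c$ with $s_0(t)=-ct$ for $t\ne0$. For $y\in K^*$, the cycle $(y,0)$ now gives
\[
s(y)=-\frac1m\sum_js_0(-y_j)=-c\ip{\one}{y}.
\]
Set $\ell_0(y)=\ell(y)-\frac c2\ip{\one}{y}^2$. For $y\in\operatorname{int}K$, the continuous function $t\mapsto\ell_0(y+t\one)$ has zero derivative at all but finitely many points, and so is constant. Its gradient $\nabla\ell_0(y)=-g(y)-c\ip{\one}{y}\one$ is therefore the same at $p-z\one$ and at $p-z'\one$. This is the mean-only property.

For the last claim, homogeneity of degree $k$ gives $G(\omega)=(\omega/\omega^\circ)^kG(\omega^\circ)>0$ for all $\omega>0$.
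\end{proof}

\section{Related Work}

\emph{Quantile temporal-difference learning.} The starting point for this paper is the tabular convergence theorem of \citet{rowland2024}. \citet{cheng2026finite} prove tabular finite-sample bounds under density assumptions, and \citet{cheng2026minimax} obtain minimax rates by scaling the $i$th step size by $1/(\tau_i(1-\tau_i))$. Scaling a quantile recursion by an estimated inverse density is an old idea \citep{tierney1983}. Here the particular form of the scaling is what yields the global inequality of Theorem~\ref{thm:key}. Non-crossing architectures were proposed by \citet{zhou2020}.

\emph{Function approximation.} Composing an $L^2(\mu)$ contraction with a projection is the method of \citet{tvr1997,tvr1999}. Telescoping TD errors along a trajectory, as we do for Theorem~\ref{thm:finite}, goes back to \citet{schapire1996}. Convergence and contraction results for scalar emphatic TD are due to \citet{yu2015} and \citet{hallak2016}. \citet{wu2023} and \citet{kuang2026} analyse fitted distributional methods, which solve a supervised learning problem at every iteration.

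\emph{Linear categorical models.} The closest guarantees to ours are those of \citet{bellemare2019linear}, \citet[Chapter~9]{bdr} and \citet{peng2025}. They concern categorical models, whose updates are affine and whose predictions may be signed measures. \citet{lyle2019} study when distributional updates reproduce TD in the mean. The quantile model is a different class. In a deterministic environment, any $d$ features that represent the value function give an exact quantile model. A model whose CDFs are affine in $d$ features contains at most $d+1$ distinct point masses, because their CDFs are linearly independent.

\emph{Wasserstein geometry.} \citet{achab2022} apply the Wasserstein-2 projection to mixture updates. That projection preserves means, but is not linear in the target distribution. Wasserstein contraction for monotone solutions of conservation laws was studied by \citet{bolley2005}. The cancellation in Equation~\eqref{eq:identity} is of the kind used to design entropy-conservative numerical schemes \citep{tadmor1987}.

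\section{Conclusion}

We have shown that return quantiles can be learnt by incremental bootstrapping with the same kind of guarantee that linear TD has for values. VQTD converges for arbitrary linear features, has a limit whose Wasserstein error is controlled by that of the best non-crossing prediction, and attains the dimension-free minimax rate. These guarantees are for a modification of QTD, and Theorem~\ref{thm:loss} shows that a modification beyond the choice of loss is required.

Several questions remain. VQTD gives up the bounded updates of QTD, and our analysis needs second moments. We do not know whether the factor $m^{-2}$ in Equation~\eqref{eq:beta} can be avoided by another target, or what the optimal dependence on $\gamma$ is in Theorem~\ref{thm:minimax}. The target $Y$ can also be used with neural networks and in control, which we have neither analysed nor tested.

\appendix
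\section{Proofs}

This appendix contains the proofs deferred from Sections~\ref{sec:td} and~\ref{sec:error}.

\subsection{Proof of Lemma~\ref{lem:sa}}\label{app:sa}

Let $\lambda>0$ be the least eigenvalue of the average of $M_t$. Let $N$ be the average of $N_t=L_t+|\xi_t|$, and put $C=2N+1$. Fix $0<h\le\min\{1/(2C),\,1/\lambda,\,\lambda/(36C^2)\}$. From some time on, the indices split into consecutive blocks whose step sizes sum to between $h$ and $2h$, and on which each of the three averaging errors is at most $h^2$. In particular, $\sum\alpha_tN_t\le Ch$ on each block.

Consider a block starting at $s$. Let $y=\omega_s-\hat\omega$, and let $y^+$ be the corresponding error at the start of the next block. We have $|g_t(\omega_t)|\le N_t(1+|y|+|\omega_t-\omega_s|)$. So the quantity $1+|y|+|\omega_t-\omega_s|$ grows by a factor of at most $1+\alpha_tN_t$ at step $t$. Up to the start of the next block, therefore,
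\begin{equation}\label{eq:block}
|\omega_t-\omega_s|\le(e^{Ch}-1)(1+|y|)\le2Ch(1+|y|).
\end{equation}
By the Lipschitz property, $y^+-y$ differs from $\sum\alpha_tg_t(\omega_s)$ by at most $2C^2h^2(1+|y|)$. Expanding $|y^+|^2$ gives
\begin{align*}
|y^+|^2&\le|y|^2-\sum\alpha_t\ip{y}{M_ty}+2|y|\,\Big|\sum\alpha_t\xi_t\Big|+8C^2h^2(1+|y|)^2\\
&\le(1-\lambda h)|y|^2+9C^2h^2(1+|y|)^2\\
&\le(1-\lambda h/2)|y|^2+18C^2h^2.
\end{align*}
Along the starts of the blocks, $\limsup|y|^2\le36C^2h/\lambda$. Equation~\eqref{eq:block} controls the iterates in between, and letting $h\downarrow0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

(a) Let $S_n=\sum_{t<n}(f_t-\bar f)$. Summation by parts gives
\[
\sum_{t=s}^n\alpha_t(f_t-\bar f)=\alpha_nS_{n+1}-\alpha_sS_s+\sum_{t=s+1}^n(\alpha_{t-1}-\alpha_t)S_t.
\]
Given $\epsilon>0$, we have $|S_t|\le\epsilon t$ for all large $t$. For large $s$, the right side then has norm at most
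\[
\epsilon\Big((n+1)\alpha_n+s\alpha_s+\sum_{t=s+1}^n(\alpha_{t-1}-\alpha_t)t\Big)=\epsilon\Big(2s\alpha_s+\sum_{t=s}^n\alpha_t\Big).
\]
Since $s\alpha_s$ is bounded, the claim follows.

(b) Write $f_t=f(X_t,R_t,X'_t)$, with stationary mean $\bar f$. Case (iii) follows from part (a) and Birkhoff's theorem. In the other cases it suffices to show that $\sum_t\alpha_t(f_t-\bar f)$ converges. In case (i), its partial sums form an $L^2$-bounded martingale. In case (ii), irreducibility gives a solution $U$ of the Poisson equation $U(x)-\E_xU(X')=\E_xf(x,R,X')-\bar f$. Then $f_t-\bar f$ is the sum of $U(X_t)-U(X_{t+1})$ and a martingale difference with bounded variance. The weighted martingale converges as before. The series $\sum_t\alpha_t(U(X_t)-U(X_{t+1}))$ converges by Dirichlet's test, as $U$ is bounded and $\alpha_t\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{prop:off}}\label{app:off}

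Since $\gamma\tilde\mu P^\pi\le\tilde\mu$, every $f\ge0$ satisfies
\[
\gamma^2\int\E_x[f(X')]\,\tilde\mu(\mathrm dx)\le\gamma\int f\,\mathrm d\tilde\mu.
\]
The proofs of Propositions~\ref{prop:contract} and~\ref{prop:error} use stationarity only through this inequality, with $\gamma^2$ on the right. They therefore hold in $L^2(\tilde\mu)$ with $\sqrt\gamma$ replacing $\gamma$ in the contraction and error constants. In particular $a_0+a_1\gamma<1$. Let $\hat\omega$ represent the resulting fixed point. As $\mu\ll\tilde\mu$, we may again assume that $\tilde\Sigma=\int\Phi_x^*\Phi_x\,\tilde\mu(\mathrm dx)$ is positive definite.

Extend the trajectory to a stationary process indexed by $\mathbb Z$, and set $\tilde\Gamma_t=\sum_{k\ge0}\gamma^k\rho_{t-k}\cdots\rho_{t-1}$. Then $\Gamma_t$ is the sum of the terms with $k\le t$. Let $f_t=f(X_t,R_t,X_{t+1})$, where $\sup_x\E_x|f(x,R,X')|<\infty$ and $\E_x$ still refers to $\pi$. Changing measure term by term gives
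\[
\E[\tilde\Gamma_t\rho_tf_t]=\frac1{1-\gamma}\int\E_x[f(x,R,X')]\,\tilde\mu(\mathrm dx),
\qquad
\E\big[(\tilde\Gamma_t-\Gamma_t)\rho_t|f_t|\big]=O(\gamma^t).
\]
The second expression is summable in $t$. By Birkhoff's theorem and Lemma~\ref{lem:avg}(a), $\Gamma_t\rho_tf_t$ almost surely averages to the first expression.

Now multiply $g_t$, $L_t=2$, $\xi_t$ and $M_t$ in the proof of Theorem~\ref{thm:main} by $\Gamma_t\rho_t\ge0$. The weighted $\xi_t$ averages to $0$, and the weighted $L_t+|\xi_t|$ to a finite number. The weighted $M_t$ averages to a matrix bounded below by $(1-a_0-a_1\gamma)\tilde\Sigma/(1-\gamma)$. Lemma~\ref{lem:sa} gives $\omega_t\to\hat\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Write $\kappa=1-\gamma$, $\varepsilon=\varepsilon(u)$, $\theta_t=\Phi_{X_t}\omega_t$, $p_t=\iso\theta_t$ and $q_t=\Phi_{X_t}u\in K$. Let $v_t$ be the sampled Voronoi direction and $D_t=p_t+\beta v_t-\theta_t$, so that $\omega_{t+1}=\omega_t+\alpha\Phi_{X_t}^*D_t$. A bar denotes conditional expectation given $X_t$ and the earlier transitions. Thus $\bar v_t=v(p_t,\bar\nu_t)$, with $\bar\nu_t=(\T\eta_{\omega_t})(X_t)$.

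For a scalar sequence, put $\rms{Z_t}=(\frac1T\sum_{t<T}\E Z_t^2)^{1/2}$, and for a vector sequence apply this to the norms. Define
\[
e_t=w_2(\eta_{\omega_t}(X_t),\eta^\pi(X_t)),\qquad e'_t=w_2(\eta_{\omega_t}(X'_t),\eta^\pi(X'_t)),
\]
and
\begin{gather*}
e=\rms{e_t},\qquad e'=\rms{e'_t},\qquad s=\rms{w_2(\bar\nu_t,\eta^\pi(X_t))},\\
d=\rms{D_t},\qquad\bar d=\rms{\bar D_t},\qquad z=\big(\tfrac1T\E|\omega_T-u|^2\big)^{1/2}.
\end{gather*}
These are finite, since the updates grow at most linearly in $|\omega_t|$ and $|R_t|$. We must bound $e^2=\mathcal E_T$.

\emph{Progress towards $u$.} We have
\[
|\omega_{t+1}-u|^2\le|\omega_t-u|^2+2\alpha\ip{\theta_t-q_t}{D_t}+\alpha^2\|D_t\|^2.
\]
Since $\theta_t+\bar D_t=p_t+\beta\bar v_t$ and $\|\theta_t-q_t\|\ge\|p_t-q_t\|$,
\begin{align*}
2\ip{\theta_t-q_t}{\bar D_t}&=\|p_t+\beta\bar v_t-q_t\|^2-\|\theta_t-q_t\|^2-\|\bar D_t\|^2\\
&\le2\beta\ip{p_t-q_t}{\bar v_t}+\beta^2\|\bar v_t\|^2-\|\bar D_t\|^2.
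\end{align*}
Take expectations and sum over $t$. Use Equations~\eqref{eq:onepoint} and~\eqref{eq:size}, the bound $\beta m\le\kappa/8$, and the identity $\rms{w_2([q_t],\eta^\pi(X_t))}=\varepsilon$. This gives
\begin{equation}\label{eq:progress}
\frac{z^2}\alpha-\frac{|u|^2}{\alpha T}\le\beta Q(s)-\bar d^2+\alpha d^2,
\qquad
Q(s)=(s+\varepsilon)^2-(e-\varepsilon)^2+\frac\kappa8(s+e)^2.
\end{equation}

\emph{Errors at successor states.} Under independent sampling, $e'=e$. Under trajectory sampling, $e'_t\le e_{t+1}+\alpha\|D_t\|$. Also $e_T\le|\omega_T-u|+w_2([q_T],\eta^\pi(X_T))$, so that $\rms{e_{t+1}}\le e+z+\varepsilon$. In both cases,
\[
e'\le e+\zeta,\qquad\text{where }\zeta=\alpha d+z+\varepsilon.
\]
Equation~\eqref{eq:bellman} gives $s\le\gamma e'\le S:=\gamma e+\zeta$. Put $A=\frac98\zeta+2\varepsilon$. The function $Q$ is increasing on $[0,\infty)$, and $e\le S+e\le2e+\zeta\le 2e+A$. Hence
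\begin{align}
Q(s)&\le(S+e)\Big(S-e+2\varepsilon+\frac\kappa8(S+e)\Big)
\le(S+e)\Big(A-\frac34\kappa e\Big)\nonumber\\
&\le-\frac34\kappa e^2+(2e+A)A
\le-\frac\kappa2e^2+\frac{5A^2}\kappa.\label{eq:Q}
\end{align}

\emph{Sampling noise.} Since $D_t-\bar D_t=\beta(v_t-\bar v_t)$, we have $d^2\le\bar d^2+\beta^2\rms{v_t}^2$. As $2\alpha\le1$, it follows that
\begin{equation}\label{eq:noise1}
-\bar d^2+\alpha d^2\le-\alpha d^2+2\alpha\beta^2\rms{v_t}^2.
\end{equation}
Let $\sigma_t$ be the $w_2$ distance between $\eta^\pi(X_t)$ and the image of $\eta^\pi(X'_t)$ under $y\mapsto R_t+\gamma y$. Averaged over the transition from $X_t$, the second distribution equals the first. Coupling them independently therefore shows that $\E\sigma_t^2\le2\sigma^2$.

By Equation~\eqref{eq:size}, $\|v_t\|\le\sqrt m(e_t+\sigma_t+e'_t)$, and so $\rms{v_t}^2\le3m(4e^2+A^2+2\sigma^2)$. Since $6\alpha\beta m\le\kappa/16$,
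\begin{equation}\label{eq:noise2}
2\alpha\beta^2\rms{v_t}^2\le\frac{\beta\kappa}4e^2+\frac{\beta A^2}\kappa+12\alpha\beta^2m\sigma^2.
\end{equation}

\emph{Combining the bounds.} Equations~\eqref{eq:progress}--\eqref{eq:noise2} give
\[
\frac{\beta\kappa}4e^2+\frac{z^2}\alpha+\alpha d^2\le\frac{|u|^2}{\alpha T}+\frac{6\beta A^2}\kappa+12\alpha\beta^2m\sigma^2.
\]
Now $A=\frac98\alpha d+\frac98z+\frac{25}8\varepsilon$, so $A^2\le4\alpha^2d^2+4z^2+30\varepsilon^2$. As $\beta/\kappa\le\frac18$,
\[
\frac{6\beta A^2}\kappa\le3\alpha^2d^2+3z^2+\frac{180\beta\varepsilon^2}\kappa.
\]
Because $3\alpha\le1$, the terms in $d$ and $z$ are absorbed by the left side. Dividing by $\beta\kappa/4$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Upper bound.} Write $\kappa=1-\gamma$ and let $u_i=m\int_{(i-1)/m}^{i/m}f(\tau)\,\mathrm d\tau$. Then $|u|\le B$ by Jensen's inequality. The coordinates of $\Phi_xu$ are the averages of $F^{-1}_{\eta^\pi(x)}$ over consecutive intervals, so $u$ is non-crossing. If this quantile function has oscillation $o_i$ on the $i$th interval, then $\sum_io_i\le1/\kappa$, and the squared error at $x$ is at most $\frac1m\sum_io_i^2/4$. Thus $\varepsilon(u)^2\le1/(4m\kappa^2)$. Also $\sigma^2\le1/(4\kappa^2)$. Theorem~\ref{thm:finite} gives
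\[
\mathcal E_T\le\frac{180}{m\kappa^4}+\frac{384\,m^2B^2}{\kappa^2T}+\frac1{8m\kappa^2},
\]
and the claim follows from $(T/B^2)^{1/3}\le m\le2(T/B^2)^{1/3}$.

\emph{A family of problems.} For the lower bound we use Assouad's method \citep[see][]{tsybakov2009}. Put
\[
N=\lfloor(B^4T)^{1/3}\rfloor,\qquad\Delta=\sqrt{N/(32T)}.
\]
Then $N\le T$, $\Delta\le\frac14$, $N\Delta\le B^2/5$, and $\Delta\ge\frac18(B^2/T)^{1/3}$.

For each $s\in\{-1,1\}^N$, define a problem with states $x_1,\dots,x_N,y_1,\dots,y_{H-1}$. On leaving $x_j$, the reward is Bernoulli with mean $\frac12+s_j\Delta$. The chain then passes through $y_1,\dots,y_{H-1}$ with zero rewards, and enters an independent, uniformly chosen state among $x_1,\dots,x_N$. The state process is irreducible and does not depend on $s$. The states $x_j$ have total stationary mass $1/H$.

Let $G\in[0,\frac43]$ be the return from a uniformly chosen $x_j$, with quantile function $Q_*$. Let $Q_a$ be the quantile function of $\gamma^HG$ plus an independent Bernoulli variable with mean $a$. These functions take values in $[0,\frac43]$. The return from $x_j$ has quantile function $Q_{1/2+s_j\Delta}$, and that from $y_k$ has quantile function $\gamma^{H-k}Q_*$. Coupling the Bernoulli variables gives $\int_0^1(Q_{1/2\pm\Delta}-Q_{1/2})^2\le\Delta$.

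With orthonormal vectors $e_*,e_0,e_1,\dots,e_N$, take
\[
\psi(x_j)=\frac{e_0+e_j}{\sqrt2},\qquad\psi(y_k)=\gamma^{H-k}e_*,
\]
\[
f=Q_*e_*+\sqrt2\,Q_{1/2}\,e_0+\sqrt2\sum_{j=1}^N(Q_{1/2+s_j\Delta}-Q_{1/2})e_j.
\]
The features do not depend on $s$, and $\ip{\psi(x)}{f}$ is the quantile function of the return at every state. Moreover $\int_0^1|f|^2\le\frac{16}3+2N\Delta\le B^2$, since $B^2\ge9$. So all these problems lie in $\mathcal M(B)$.

\emph{Reduction to testing.} Fix $t<T$ and $j$, and let $s,s'$ differ only in coordinate $j$. Since $\gamma^HG\le\frac13$, at every level $\tau\in(\frac12-\Delta,\frac12+\Delta)$ the return quantile at $x_j$ is at least $1$ in one problem and at most $\frac13$ in the other. The squared $w_2$ errors of any prediction in the two problems therefore sum to at least $2\Delta\cdot\frac12(\frac23)^2=\frac49\Delta$.

Condition on $X_t=x_j$. The observed states have the same law in both problems, and the expected number of earlier rewards observed at $x_j$ is at most $T/N$. Each such reward contributes Kullback--Leibler divergence
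\[
2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.
\]
The divergence between the two laws of the learner's data is thus at most $16\Delta^2T/N=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So the two conditional risks sum to at least $\frac29\Delta$.

Averaging over uniform $s$, the risk at time $t$ given $X_t=x_j$ is at least $\Delta/9$. Summing over $j$ and averaging over $t$, the mean of $\mathcal E_T$ over $s$ is at least $\Delta/(9H)$. Some $s$ attains this value, which proves the claim. \qed

\end{document}
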